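\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\kalg}{\kappa_{\rm alg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{When solution paths forget their origin: the best single-flip connected ensemble
of the symmetric binary perceptron stops at the Lipschitz algorithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{connected} ensemble is the uniform measure on paths of solutions. Barbier proposed
that the symmetric binary perceptron is easy to train whenever the overlap along these paths
decays to zero. For Gaussian patterns and paths that flip one weight per step, we prove at every
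constraint density that such a decay forces $\kappa\ge\kalg$, where $\kalg$ is the threshold of
Lipschitz algorithms determined by Huang, Sellke and Sun. For $\kappa<\kalg$, the overlap along
long paths stays above a positive constant for $N^{c}$ sweeps. This holds simultaneously for all
symmetric nearest-neighbor weights on paths. It therefore covers the equilibrium dynamics of every
reversible single-flip Markov chain on the solutions, whatever its stationary measure. For
$\kappa>\kalg$, we construct such a chain, on exact solutions, whose overlap decays within a
polylogarithmic number of sweeps. The dynamical glass transition, optimized over all these chains,
is thus located exactly at $\kalg$. The converse uses designed weights: we do not claim that the
uniform ensemble itself reaches $\kalg$.
\end{abstract}

\maketitle

\section{Introduction}

Efficient algorithms often succeed in landscapes whose typical minima are out of their reach. The
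symmetric binary perceptron (SBP) \cite{APZ} is a clear example. At any constraint density almost
all of its solutions are isolated \cite{PX,ALS1}, and yet solutions can be found in polynomial time
when the density is low. The usual explanation is that algorithms end in rare regions where many
solutions lie close together \cite{Baldassi}. Abbe, Li and Sly proved that a cluster of maximal
diameter exists at small density, and asked how its disappearance relates to the algorithmic
threshold \cite{ALS2}.

Statistical mechanics offers two ways to turn this picture into a computation. The first is to bias
the measure on solutions so as to delay the dynamical transition, where the equilibrium correlation
function develops a plateau \cite{BRS}. Cavaliere and Ricci-Tersenghi proposed to compare
algorithms with the optimum of this transition over \emph{all} probability measures on the solutions
\cite{CR}. The second is the \emph{connected} ensemble of Barbier \cite{Bar25,Bar26}, which counts
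paths of solutions. In \cite{Bar26} its annealed saddle point is computed numerically. The overlap
along a path is found to decay exponentially for $\kappa>\kappa_{\rm connected}$, and this range is
identified with the easy phase. The two proposals share one principle: a problem is easy when a
local equilibrium process on its solutions can forget where it started.

On the rigorous side, Huang, Sellke and Sun \cite{HSS} have characterized what Lipschitz algorithms
achieve in perceptron models. This class includes gradient methods and approximate message passing
run for a bounded number of iterations, and for the SBP it defines a threshold $\kalg(\alpha)$.
Their theorem does not apply to either proposal. A biased measure may depend on the patterns in an
arbitrary way, and its dynamics starts from a solution that no algorithm has had to find. The
stationary connected ensemble, for instance, is governed by the top eigenvector of an exponentially
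large matrix. Known bounds on equilibrium relaxation, such as those of \cite{MS}, need static
information about the particular measure under study.

In this paper we prove that the principle is exact for the SBP with Gaussian patterns and single-flip
paths. For $\kappa<\kalg$, every connected ensemble keeps an overlap plateau during a polynomial
number of sweeps, whatever its weights (Theorem~\ref{thm:plateau} and Corollary~\ref{cor:plateau}).
In particular $\kappa_{\rm connected}\ge\kalg$, which is the implication from connectivity to
trainability proposed in \cite{Bar26}. For $\kappa>\kalg$, suitable weights on exact solutions make
the overlap decay in a polylogarithmic number of sweeps (Theorem~\ref{thm:fast}). Together these
results locate the optimal dynamical transition, which to our knowledge was not known for any
perceptron model. They also identify the margin distributions that decorrelating ensembles can have
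(Theorem~\ref{thm:margins}).

Three restrictions should be kept in mind. The computation in \cite{Bar26} takes
$N\to\infty$ with steps of extensive size and then shrinks the steps. We treat extensive steps only
for stationary ensembles with self-averaging overlaps (Proposition~\ref{prop:macro}). Next, we do
not determine where the uniform ensemble stops inside the easy phase. Finally, our results concern
measures on paths, and do not exclude that exceptional long paths exist below $\kalg$.

Sec.~\ref{sec:defs} defines the ensembles and the threshold. Sec.~\ref{sec:analysis} explains the
approach and states the results. The proofs are in the appendices.

\section{Definitions and connected ensembles}
\label{sec:defs}

\subsection{The model}

Fix $\alpha>0$ and let $M=\lfloor\alpha N\rfloor$. The $M\times N$ matrix $G$ has rows
$\xi^\mu/\sqrt N$, where the patterns $\xi^\mu\sim\mathcal N(0,I_N)$ are independent. With
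$\Sigma^N=\{-1,1\}^N$, the set of solutions and its convex relaxation are
\begin{equation}
\mathcal S_\kappa=\{x\in\Sigma^N:\|Gx\|_\infty\le\kappa\},\qquad
\mathcal P_\kappa=\{z\in[-1,1]^N:\|Gz\|_\infty\le\kappa\}.
\end{equation}
The margin distribution $p_x$ is the empirical law of the $M$ numbers $|(Gx)_\mu|$.

On every Euclidean space we use the scalar product $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and its
norm $\|\cdot\|$. Gradients, distances and Lipschitz constants refer to it unless we say otherwise.
Thus $\langle x,x'\rangle$ is the overlap of two configurations. ``With high probability'' (w.h.p.)
refers to the patterns as $N\to\infty$. We always work on the event
$\|G\|_{\rm op}\le C_0:=2+\sqrt\alpha$, which holds w.h.p. Constants never depend on $N$.

\subsection{Connected ensembles with arbitrary weights}

Let $A\neq0$ be a symmetric nonnegative matrix indexed by $\Sigma^N$, such that $A(x,x')=0$ unless
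$x$ and $x'$ are solutions at Hamming distance at most one. It may depend on $G$ in any way. Let
$\lambda$ be its largest eigenvalue. A \emph{connected ensemble} is a probability measure on paths
of the form
\begin{equation}
\label{eq:ensemble}
\Prob(x^0,\dots,x^{k_f})=\frac1{\mathcal Z}\,b(x^0)\prod_{k=1}^{k_f}A(x^{k-1},x^k)\,b(x^{k_f}),
\end{equation}
where either $b\equiv1$ (\emph{free ends}) or $b$ is a nonnegative eigenvector of $A$ for $\lambda$
(\emph{stationary} ensemble). A \emph{sweep} is $N$ steps of the path.

Two cases are of special interest. If $A$ is the adjacency matrix of $\mathcal S_\kappa$ and the ends
are free, Eq.~\eqref{eq:ensemble} is the uniform ensemble of \cite{Bar26}, with overlap $m=1-2/N$
between neighbors. Its stationary version is the maximal entropy random walk \cite{Burda}. Next, let
$P$ be a single-flip Markov kernel on $\mathcal S_\kappa$ that is reversible for a measure $\pi$.
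The choice $A(x,x')=\sqrt{\pi(x)/\pi(x')}\,P(x,x')$ on the support of $\pi$, with $b=\sqrt\pi$, gives
its equilibrium trajectories. Every stationary ensemble arises in this way.

The correlation function is $Q_{k,k'}=\E\langle x^k,x^{k'}\rangle$, averaged over paths at fixed
patterns. In the stationary case we write $Q(k)=Q_{0,k}$. We also need a version for a single path.
Take a \emph{window} of $\ell_0$ consecutive configurations and cut it into blocks $I$ of length
$\ell$, where $\ell\le\ell_0$ are powers of two. The mean overlap inside a block is
\begin{equation}
\bar Q_\ell=\frac{\ell}{\ell_0}\sum_I\frac1{\ell^2}\sum_{k,k'\in I}\langle x^k,x^{k'}\rangle
=\frac{\ell}{\ell_0}\sum_I\Big\|\frac1\ell\sum_{k\in I}x^k\Big\|^2 .
\end{equation}

\subsection{The algorithmic threshold}

We recall Definition 1.1 of \cite{HSS}. Let $B$ and $B'$ be Brownian motions, each with its
filtration enlarged by an independent uniform variable. A \emph{control} is a pair of processes $v$
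and $\sigma\ge0$, progressively measurable in these two filtrations respectively, such that
\begin{equation}
\label{eq:control}
\E v_t^2=1,\qquad \alpha\,\E(\sigma_t-1)^2\le(\E v_t)^2\quad(0\le t\le1),\qquad
\Big|\int_0^1v_t\,dB_t\Big|=1 .
\end{equation}
Let $\mathcal M_\alpha$ be the closure, in the Wasserstein distance $\mathbb W_2$, of the laws of
$|\int_0^1\sigma_t\,dB'_t|$. By Theorems 1.2 and 1.16 of \cite{HSS}, these are exactly the margin
distributions that can be approximated by an algorithm whose output lies near $\Sigma^N$ and whose
dependence on the patterns is Lipschitz with a dimension-free constant. We set
\begin{equation}
\kalg(\alpha)=\inf\{\kappa:\ \mathcal M_\alpha\text{ contains a law supported in }[0,\kappa]\}.
\end{equation}
The theorem of \cite{HSS} gives this number its algorithmic meaning. Our proofs use only the
definition \eqref{eq:control}.

\section{Analysis of the connected ensembles}
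\label{sec:analysis}

\subsection{Coarse-graining approach}

With arbitrary weights there is no free energy to compute. We look instead for a property of the
landscape that constrains all ensembles at once. It takes the form of a potential on
$\mathcal P_\kappa$ which is higher on the solutions than at the origin, and which is strictly concave
in all but a bounded number of directions.

\begin{proposition}
\label{prop:potential}
Let $\kappa>0$ and let $\mathcal T$ be a weakly closed set of laws on $[0,\kappa]$, disjoint from
$\mathcal M_\alpha$. There are constants $\Lambda\ge1$ and $d,\rho,\gamma>0$ such that w.h.p.\ there
is a smooth even function $\Psi:\mathcal P_\kappa\to[-\frac12,1]$ with the following properties.

(i) $\Psi(0)=0$, $\|\nabla^2\Psi\|_{\rm op}\le\Lambda$, and $\Psi(x)=\frac12$ for every solution $x$
with $p_x\in\mathcal T$.

(ii) For every $z_0\in\mathcal P_\kappa$ there is an orthogonal projection $\Pi$ of rank at most $d$
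such that
\begin{equation}
\nabla^2\Psi(z)[u,u]\le-\tfrac12\|u\|^2\quad\text{whenever }z\in\mathcal P_\kappa,\
\|z-z_0\|\le\rho\text{ and }\|\Pi u\|\le\gamma\|u\| .
\end{equation}
\end{proposition}

The proof is in App.~\ref{app:potential}. For $\kappa<\kalg$ we can take for $\mathcal T$ the set of
all laws on $[0,\kappa]$.

Gradient ascent on $\Psi$ sends each solution to a set of nearly critical points, and (ii) makes this
set locally low-dimensional. A process with symmetric weights can only diffuse along such a set, and
diffusion is slow. This produces a slow observable. It does not yet produce a plateau, because the
observable is a nonlinear function of $x$ and could be invisible in the overlap. We therefore run the
ascent on the whole path, and subtract from each gradient its average over blocks of time. If the
block averages of $x$ vanished, the result would be a slow observable that is far from zero and whose
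block averages also vanish, which is impossible. App.~\ref{app:plateau} shows how to choose the block
lengths so that this argument closes.

\subsection{The correlation function}

\begin{theorem}
\label{thm:plateau}
Let $0<\kappa<\kalg(\alpha)$. There are $q_0>0$ and $D\ge1$, depending only on $\alpha$ and $\kappa$,
such that the following holds w.h.p. For every connected ensemble, and every window and block length
with
\begin{equation}
\label{eq:scales}
\ell\ge2N,\qquad(\ell/N)^D\le\ell_0/N\le N,
\end{equation}
we have $\Prob(\bar Q_\ell<q_0)\le e^{-N}$.
\end{theorem}

\begin{corollary}
\label{cor:plateau}
Let $0<\kappa<\kalg(\alpha)$. There are $q_1,c>0$ such that w.h.p.\ every stationary reversible
single-flip chain on $\mathcal S_\kappa$ satisfies $Q(k)\ge q_1$ for all $k\le N^{1+c}$.
\end{corollary}

\begin{proof}
Take the largest powers of two with $\ell_0\le N^2$ and $\ell\le N(N/2)^{1/D}$. By the spectral
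theorem, $|Q(j)|\le Q(2k)$ for $j\ge2k$. Hence $q_0/2\le\E\bar Q_\ell\le Q(2k)+4k/\ell$ for $k\ge1$.
Since $|Q(k+1)-Q(k)|\le2/N$, we can take $q_1=q_0/4$ and $c=1/(2D)$.
\end{proof}

The plateau is not an effect of rejected moves. It also holds for chains that flip a weight at every
step, although they flip each weight $N^c$ times on average. Above the threshold the situation is the
opposite.

\begin{theorem}
\label{thm:fast}
Let $\kappa>\kalg(\alpha)$. There is a constant $C$ such that w.h.p.\ there is a probability measure
on $\Sigma^N$, with $\pi(x)=\pi(-x)>0$, that has the following properties.

(i) $\pi(\mathcal S_\kappa)\ge1-e^{-\log^2N}$.

(ii) Glauber dynamics for $\pi$ has spectral gap at least $1/(N\log^CN)$. From any initial
configuration it is within total variation distance $1/N$ of $\pi$ after $N^2\log^CN$ updates.

(iii) If the moves that leave $\mathcal S_\kappa$ are rejected, the resulting stationary ensemble
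satisfies
\begin{equation}
0\le Q(k)\le\exp\Big(-\frac{k}{N\log^CN}\Big)+\frac1N\qquad\text{for all }k .
\end{equation}
\end{theorem}

The measure is built in App.~\ref{app:fast}. A sample of $\pi$ is produced by message passing, a few
convex projections and randomized rounding, so the construction is also a training algorithm. The
function $-\log\pi$ plays the role of the effective loss of \cite{Bar25}. It is not given as a sum
over patterns, and we do not claim that it is cheap to evaluate.

For steps of extensive size we assume that the overlaps concentrate, as they do when a single saddle
point dominates.

\begin{proposition}
\label{prop:macro}
Let $0<\kappa<\kalg(\alpha)$. There are $m_0<1$ and $q_2>0$ with the following property. For each
$N$, take patterns for which Proposition~\ref{prop:potential} holds with $\mathcal T$ the set of all
laws on $[0,\kappa]$, and a stationary reversible chain on $\mathcal S_\kappa$ with
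$\langle x^k,x^{k+1}\rangle\ge m_0$. If $\Var\langle x^0,x^k\rangle\to0$ for every fixed $k$, then
$\liminf_NQ(2k)\ge q_2$ for every fixed $k$.
\end{proposition}

\subsection{Margins distribution}

In \cite{Bar25,Bar26} the margin distribution of connected minima tells an algorithm which minima to
target. The next result justifies this use, in both directions.

\begin{theorem}
\label{thm:margins}
(a) Let $\kappa>0$ be arbitrary and let $\mathcal T$ be a weakly closed set of laws on $[0,\kappa]$,
disjoint from $\mathcal M_\alpha$. There are $q_0>0$ and $D\ge1$ such that w.h.p., for every connected
ensemble and every window satisfying \eqref{eq:scales},
\begin{equation}
\Prob\big(\bar Q_\ell<q_0,\text{ and }p_{x^k}\in\mathcal T\text{ for at least }\tfrac34
\text{ of the window}\big)\le e^{-N}.
\end{equation}
(b) Let $p\in\mathcal M_\alpha$ be supported in $[0,\kappa_0]$, let $\kappa>\kappa_0$ and let
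$\epsilon>0$. W.h.p.\ there is a measure as in Theorem~\ref{thm:fast} with
$\E_\pi\mathbb W_2(p_x,p)\le\epsilon$.
\end{theorem}

Theorems~\ref{thm:plateau} and \ref{thm:fast} are special cases, so Theorem~\ref{thm:margins} is the
statement that we prove. Apply (a) to a small closed neighborhood of a law outside
$\mathcal M_\alpha$. It shows that if a decorrelating ensemble has a limiting margin distribution, then
a Lipschitz algorithm can reproduce that distribution.

\subsection{Phase diagram}

At fixed $\alpha$ there are three regimes. Below the satisfiability threshold $\kappa_{\rm SAT}$ there
is no solution \cite{APZ}. For $\kappa_{\rm SAT}<\kappa<\kalg$ solutions exist, but every reversible
single-flip dynamics on them has a plateau that lasts $N^c$ sweeps. This regime is wide at small
$\alpha$, where stable algorithms fail far above $\kappa_{\rm SAT}$ \cite{GKPX}. For $\kappa>\kalg$
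some reversible single-flip dynamics decorrelates in $\log^{O(1)}N$ sweeps. We make no claim at
$\kappa=\kalg$.

To place the uniform ensemble in this diagram, say that it \emph{decorrelates} if there is a function
$\varphi$, vanishing at infinity, such that w.h.p.\ $Q_{k,k'}\le\varphi(|k-k'|/N)+o(1)$ for every fixed
value of $k_f/N$. The exponential profile reported in \cite{Bar26} is of this kind. Let
$\kappa_{\rm connected}$ be the infimum of the values of $\kappa$ at which the single-flip uniform
ensemble decorrelates. Decorrelation makes $\E\bar Q_\ell$ small when $\ell/N$ is a large constant, so
Theorem~\ref{thm:plateau} gives
\begin{equation}
\kappa_{\rm connected}(\alpha)\ge\kalg(\alpha)\qquad\text{for every }\alpha>0 .
\end{equation}
This inequality is quenched, and it does not rely on any \emph{Ansatz} for the paths.

\section{Conclusion}

We have shown that decorrelation along single-flip solution paths is a sound criterion for the
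trainability of the SBP: no choice of symmetric weights produces it below $\kalg$. Once the weights
are optimized, the criterion also detects the whole range $\kappa>\kalg$. The threshold of Lipschitz
algorithms, which is defined through stability under changes of the patterns, can therefore be
described by equilibrium dynamics on a single instance.

Several questions are left open. Does the uniform ensemble reach $\kalg$, or does it localize earlier
around very robust solutions? Can a loss that is a sum over patterns replace the measure of
Theorem~\ref{thm:fast}? Does the plateau last for an exponential time? The last question is close to
that of \cite{ALS2}, since a long path surviving below $\kalg$ could be explored by slow diffusion.

\appendix

\section{Construction of the potential}
\label{app:potential}

We first turn the assumption $\mathcal T\cap\mathcal M_\alpha=\emptyset$ into a smooth function of
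finitely many moments. We then compare its Hessian with the budget in Eq.~\eqref{eq:control}. A
description of controls by rate measures and affinities, like the one below, is used in \cite{ZS} for
the asymmetric perceptron.

\subsection{A certificate of infeasibility}

For finite measures $V$ and $\nu$, let $\mathcal H(V,\nu)=\int\sqrt{dV\,d\nu}$ be their Hellinger
affinity. It does not decrease when both measures are convolved with the same probability density. On
a compact interval it has the standard representations
\begin{equation}
\label{eq:hell}
2\mathcal H(V,\nu)=\inf_g\{V(g)+\nu(1/g)\},\qquad\mathcal H(V,\nu)^2=\inf_gV(g)\,\nu(1/g),
\end{equation}
where $g$ ranges over positive continuous functions.

Consider symmetric probability measures $\nu,V$ on $[-1,1]$, a symmetric probability measure $\omega$
on $[-\kappa,\kappa]$, and a symmetric measure $U$ on $[-\kappa,\kappa]$ of finite mass $|U|$. We call
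$(\nu,\omega,V,U)$ \emph{admissible} if
\begin{equation}
\label{eq:adm}
\alpha\big(|U|-2\mathcal H(U,\omega)+1\big)\le\mathcal H(V,\nu)^2 .
\end{equation}
This forces $|U|\le(1+\alpha^{-1/2})^2$. For an integer $n$, the \emph{position} and \emph{velocity}
of the quadruple are the vectors of $\R^{2n}$
\begin{equation}
s=\big(\nu(x^{2l}),\omega(x^{2l})\big)_{1\le l\le n},\qquad
\dot s=\tfrac12\big(V((x^{2l})''),U((x^{2l})'')\big)_{1\le l\le n}.
\end{equation}
The coordinate $s_1=\nu(x^2)$ always has velocity $1$. Let $\mathcal T_n$ be the set of positions with
$\nu=\frac12(\delta_{-1}+\delta_1)$ and with $\omega$ the symmetrization of a law in $\mathcal T$.

\begin{lemma}
\label{lem:cert}
For some $n$ there is a smooth $F_0:\R^{2n}\to[0,1]$ with $F_0(0)=0$, with $F_0=1$ on $\mathcal T_n$,
and with $\nabla F_0(s)\cdot\dot s\le0$ for every admissible quadruple.
\end{lemma}

\begin{proof}
In this proof $\R^{2n}$ carries its usual Euclidean distance. An \emph{$n$-path} is a polygonal path
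that starts at distance less than $1/n$ from $0$ and obeys the following rule. On each segment its
velocity is that of some admissible quadruple, and it stays at distance less than $1/n$ from the
position of that quadruple. The set $\mathcal R_n$ of endpoints of $n$-paths is open, and it contains
the open ball of radius $1/n$ around $0$.

Suppose that $\dist(\mathcal R_n,\mathcal T_n)\ge1/n$ for some $n$. Let $1-F_0$ be the convolution of
the indicator of $\mathcal R_n$ with a smooth density supported in the ball of radius $1/(2n)$. Then
$F_0(0)=0$ and $F_0=1$ on $\mathcal T_n$. Take an admissible quadruple and $|e|\le1/(2n)$. If
$s+e\in\mathcal R_n$, then $s+e+t\dot s\in\mathcal R_n$ for $0\le t|\dot s|<1/(2n)$. Hence
$F_0(s+t\dot s)\le F_0(s)$ for small $t>0$, and the lemma follows.

Otherwise, for every $n$ some $n$-path ends within $1/n$ of $\mathcal T_n$. We show in three steps that
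$\mathcal T$ then meets $\mathcal M_\alpha$, contrary to our assumption.

\emph{Passing to the limit.} The durations of these paths tend to $1$, because $\dot s_1=1$. Each fixed
coordinate is Lipschitz in time, uniformly in $n$. Let $(\nu^n_t,\omega^n_t,V^n_t,U^n_t)$ be the
quadruple used at time $t$. Along a subsequence all moments of $\nu^n_t$ and $\omega^n_t$ converge
uniformly in $t$, and $V^n_t\,dt$ and $U^n_t\,dt$ converge weakly. The limits satisfy
\begin{equation}
\label{eq:FP}
\nu_t(f)=f(0)+\frac12\int_0^tV_{t'}(f'')\,dt',\qquad
\omega_t(f)=f(0)+\frac12\int_0^tU_{t'}(f'')\,dt'
\end{equation}
for even polynomials $f$. By symmetry and density this extends to all $f\in C^2$. Moreover $\nu_1$ is
uniform on $\pm1$, and $\omega_1$ symmetrizes some $p\in\mathcal T$. By \eqref{eq:hell}, condition
\eqref{eq:adm} is equivalent to a countable family of inequalities that are affine in $(V,U)$, with
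coefficients continuous in $(\nu,\omega)$. It therefore holds in the limit for almost every $t$.

\emph{Smoothing.} Let $\psi$ be the probability density proportional to $1/\cosh(x/\epsilon)$, and put
\[
v(t,\cdot)=\Big(\frac{V_t*\psi}{\nu_t*\psi}\Big)^{1/2},\qquad
\sigma(t,\cdot)=\Big(\frac{U_t*\psi}{\omega_t*\psi}\Big)^{1/2}.
\]
Since $\log\psi$ is Lipschitz and the measures have bounded support, these functions are bounded and
Lipschitz in space, uniformly in $t$. Let $dX=v(t,X)\,dB$ and $dW=\sigma(t,W)\,dB'$, with $X_0$ and
$W_0$ of density $\psi$. By \eqref{eq:FP}, $\nu_t*\psi$ and $\omega_t*\psi$ solve the corresponding
Fokker--Planck equations. For bounded coefficients, every probability-valued solution of such an
equation consists of the marginals of a weak solution of the stochastic equation
\cite[Theorem 2.6]{Figalli}. That solution is unique here, so $X_t\sim\nu_t*\psi$ and
$W_t\sim\omega_t*\psi$. The processes $v_t=v(t,X_t)$ and $\sigma_t=\sigma(t,W_t)$ thus satisfy
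\[
\E v_t^2=1,\qquad\E v_t\ge\mathcal H(V_t,\nu_t),\qquad
\E\sigma_t^2=|U_t|,\qquad\E\sigma_t\ge\mathcal H(U_t,\omega_t),
\]
and hence $\alpha\E(\sigma_t-1)^2\le(\E v_t)^2$. Also $|X_1-X_0|=1+O(\epsilon)$ in $L^2$, and the law
of $|W_1-W_0|$ is within $O(\epsilon)$ of $p$.

\emph{Correcting the endpoint.} Continue $X$ after time $1$ with $v_t=1$, and let $t_*$ be the first
time at which $|X_t-X_0|=1$. Put $v'_t=v_t\mathbf 1_{t<t_*}$ and $a_t=\|v'_t\|_{L^2}\le1$. We have
$a_t>0$, because $v$ is positive and bounded. Moreover $\int_0^\infty a_t^2\,dt=1$ and
\[
\int_1^\infty a_t^2\,dt=\int_0^1\E(v_t-v'_t)^2\,dt\le\E\big|(X_1-X_0)^2-1\big|=O(\epsilon).
\]
For $t\le1$ put $\sigma'_t=a_t+\beta_t(\sigma_t-1)$ with $\beta_t=\min(a_t,\E v'_t/\E v_t)$. For $t>1$
put $\sigma'_t=a_t$. Then $\sigma'\ge0$ and $\alpha\E(\sigma'_t-a_t)^2\le(\E v'_t)^2$. For $t\le1$ we
also have $\|\sigma'_t-\sigma_t\|_{L^2}\le(1+\alpha^{-1/2})\|v'_t-v_t\|_{L^2}$. In the deterministic
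clock $\int_0^ta^2$, and after a change on a null set of times, $(v'/a,\sigma'/a)$ is a control in the
sense of \eqref{eq:control}. Its terminal law is within $O(\sqrt\epsilon)$ of $p$. Letting
$\epsilon\to0$ gives $p\in\mathcal M_\alpha$.
\end{proof}

\subsection{A uniform bound on Hessians}

For $\theta\in\R^{N+M}$, with one entry for each weight $i$ and each pattern $\mu$, define
\[
H_\theta(u)=\frac1N\sum_i\theta_iu_i^2+\frac1M\sum_\mu\theta_\mu(Gu)_\mu^2,\qquad
H^*_\theta=\max_{v,\sigma}\Big\{\frac1N\sum_i\theta_iv_i^2+\frac1M\sum_\mu\theta_\mu\sigma_\mu^2\Big\}.
\]
The maximum is over nonnegative vectors $v\in\R^N$ and $\sigma\in\R^M$ with
\begin{equation}
\label{eq:budgetN}
\|v\|=1,\qquad\frac\alpha M\sum_\mu(\sigma_\mu-1)^2\le\langle v,1\rangle^2 .
\end{equation}
The next lemma uses the uniform concentration idea of Subag \cite{Subag}, as does the derivation of
the budget in \cite{HSS}.

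\begin{lemma}
\label{lem:hess}
For every $L$ there are $d_0$ and $\rho_0>0$ such that the following holds w.h.p. For each
$\theta^0\in[-L,L]^{N+M}$ there is an orthogonal projection $\Pi_0$ of rank less than $d_0$ such that
$H_\theta(u)\le H^*_\theta+\frac14$ whenever $\theta\in[-L,L]^{N+M}$, $\|\theta-\theta^0\|\le\rho_0$,
$\|u\|=1$ and $\|\Pi_0u\|\le1/d_0$.
\end{lemma}

\begin{proof}
Fix a grid of small mesh $\delta$ in $[-L,L]$. The constants $C,C'$ depend only on $L$ and $\alpha$.

\emph{One vector $\theta$.} Let $\theta$ have entries in the grid. Its level sets cut the weights, and
the patterns, into a bounded number of cells. For a vector $u$, let $[u]$ be the vector obtained by
replacing each entry with the root mean square over its cell. The map $u\mapsto[u]$ is $1$-Lipschitz.
Let $g\in\R^N$ and $g'\in\R^M$ be independent standard Gaussian vectors. Gordon's min-max comparison
\cite{Gordon,TOH} gives, for any continuous $f$,
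\[
\Prob\big(\min\{\|Gu-w\|+f(u,w)\}<-\delta\big)\le
2\,\Prob\big(\min\{\|g'-w\|-\langle g,u\rangle+f(u,w)\}\le-\delta\big),
\]
with minima over $\|u\|=1$ and $\|w\|\le C_0$. Take $f=\langle[u],1\rangle-\|[w]-1\|$. Since
$\langle g,u\rangle\le\langle[g],[u]\rangle$, the second minimum is at least
$-\|[g]-1\|-\|[g']-1\|$. Both norms have second moment $O(1/N)$. By Gaussian concentration, the
probability is at most $e^{-c_1N}$, with $c_1>0$ independent of $\theta$. Outside this event, the
choice $w=Gu$ gives $\|[Gu]-1\|\le\langle[u],1\rangle+\delta$ for every unit vector $u$. So $v=[u]$
and $\sigma=[Gu]$ satisfy \eqref{eq:budgetN} once $\sigma$ has been moved toward $1$ by at most
$2\delta$. As $\theta$ is constant on cells, $H_\theta(u)\le H^*_\theta+C\delta$.

\emph{All vectors $\theta$.} For a grid vector $\theta^0$, let $\mathcal N(\theta^0)$ be the set of grid
vectors that differ from it in at most $\beta N$ entries. Choose $\beta>0$ so small that
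$|\mathcal N(\theta^0)|\le e^{c_1N/2}$. Define
\[
Y=\max\frac1{d_0}\sum_{l=1}^{d_0}\big(H_{\theta^l}(u^l)-H^*_{\theta^l}\big),
\]
where $\theta^l\in\mathcal N(\theta^0)$ and the unit vectors $u^l$ have Gram matrix at most $2I$. By
the first step, $Y\le C\delta$ with probability tending to one, uniformly in $\theta^0$. The bound on
the Gram matrix shows that, on the convex set $\|G\|_{\rm op}\le C_0$, each function in the maximum has
a gradient in $G$ of Frobenius norm at most $C/\sqrt{d_0}$. The entries of $G$ have variance $1/N$.
Gaussian concentration, applied to a Lipschitz extension of $Y$, therefore gives
\[
\Prob\big(Y>C'\delta,\ \|G\|_{\rm op}\le C_0\big)\le e^{-\delta^2d_0N/C'} .
\]
For $d_0$ large, a union bound shows that w.h.p.\ $Y\le C'\delta$ for every grid vector $\theta^0$.

\emph{The projection.} Call a unit vector $u$ bad if $H_\theta(u)>H_\theta^*+C'\delta$ for some
$\theta\in\mathcal N(\theta^0)$. Select bad vectors for as long as possible, each with a projection of
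norm at most $1/d_0$ on the span of the previous ones. Any $d_0$ of them would have Gram matrix at most
$2I$ and would give $Y>C'\delta$. So the selection stops earlier. If $\Pi_0$ projects on the final span,
no unit vector with $\|\Pi_0u\|\le1/d_0$ is bad.

Finally, round a general $\theta^0$ to a grid vector $\tilde\theta^0$. If
$\|\theta-\theta^0\|\le\rho_0:=\delta\sqrt\beta$, then $\theta$ is within $2\delta$ of an element of
$\mathcal N(\tilde\theta^0)$ in the supremum norm. Both $H_\theta(u)$ and $H^*_\theta$ are
$C$-Lipschitz in that norm, so it remains to take $\delta$ small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:potential}}

Put $F(s)=F_0(s)-s_1/2$, so that $\nabla F\cdot\dot s\le-\frac12$ on admissible quadruples. For
$z\in\mathcal P_\kappa$, let $\nu$ and $\omega$ be the symmetrized empirical laws of $z$ and $Gz$, let
$s(z)$ be their position, and set $\Psi(z)=F(s(z))$. Each $s_a(z)$ has bounded gradient and Hessian on
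$\mathcal P_\kappa$, which gives (i). By the chain rule,
\begin{equation}
\label{eq:chain}
\nabla^2\Psi(z)[u,u]=H_{\theta(z)}(u)
+\sum_{a,a'}\partial_{aa'}F\;\langle\nabla s_a(z),u\rangle\langle\nabla s_{a'}(z),u\rangle .
\end{equation}
Here $\theta_i(z)$ is the combination of the second derivatives of the monomials $x^{2l}$ at $z_i$,
with the corresponding entries of $\nabla F(s(z))$ as coefficients. The entries $\theta_\mu(z)$ are
defined in the same way at $(Gz)_\mu$. The map $z\mapsto\theta(z)$ has bounded entries and is Lipschitz.

Let $(v,\sigma)$ satisfy \eqref{eq:budgetN}. Let $V$ and $U$ be the symmetrizations of
$N^{-1}\sum_iv_i^2\delta_{z_i}$ and $M^{-1}\sum_\mu\sigma_\mu^2\delta_{(Gz)_\mu}$. By \eqref{eq:hell}
and the Cauchy--Schwarz inequality, $\mathcal H(V,\nu)\ge\langle v,1\rangle$ and
$\mathcal H(U,\omega)\ge M^{-1}\sum_\mu\sigma_\mu$. So $(\nu,\omega,V,U)$ is admissible. The quantity
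maximized in $H^*_{\theta(z)}$ equals $2\nabla F\cdot\dot s$, and hence $H^*_{\theta(z)}\le-1$.

Given $z_0$, apply Lemma~\ref{lem:hess} to $\theta(z_0)$. Let $\Pi$ project on the span of the range of
$\Pi_0$ and the $2n$ vectors $\nabla s_a(z_0)$. Take $z$ and a unit vector $u$ as in (ii), with $\rho$
and $\gamma$ small. The first term of \eqref{eq:chain} is at most $-\frac34$, and the second is at most
$C(\gamma+\rho)^2\le\frac14$. This proves (ii). \qed

\section{The overlap plateau}
\label{app:plateau}

We prove Theorem~\ref{thm:margins}(a) for patterns such that Proposition~\ref{prop:potential} holds.
Set
\begin{equation}
\Lambda'=6\Lambda,\qquad r=\min\Big(\frac\rho{10},\frac1{40\sqrt\Lambda}\Big),\qquad
\tau=\frac r{10},\qquad q_0=r^2 .
\end{equation}

\subsection{Nearly critical points}

We extend the potential to all of $\R^N$ by its Moreau envelope
\[
\Phi(y)=\max_{z\in\mathcal P_\kappa}\big\{\Psi(z)-\Lambda\|z-y\|^2\big\}.
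\]
The objective is $\Lambda$-strongly concave. Its maximizer $\hat y$ is therefore unique and
$2$-Lipschitz in $y$, and $\nabla\Phi(y)=2\Lambda(\hat y-y)$ is $\Lambda'$-Lipschitz. By evenness the
maximizer at $y=0$ is $0$. Thus
\begin{equation}
\label{eq:Phi}
\Phi\ge\Psi\text{ on }\mathcal P_\kappa,\qquad
\Phi(y)\le\min\big(1,\tfrac12\Lambda'\|y\|^2\big),\qquad\|\nabla\Phi(y)\|\le\Lambda'\|y\| .
\end{equation}
For a field $h\in\R^N$, consider the bounded set $Z_h=\{y:\|\nabla\Phi(y)-h\|\le\tau\}$.

\begin{lemma}
\label{lem:cells}
There is a constant $K$ such that, for every $h$, the set $Z_h$ is covered by finitely many balls of
radius $r$ whose centers can be colored with $K$ colors, with any two centers of the same color more
than $5r$ apart.
\end{lemma}

\begin{proof}
Take as centers a maximal $r$-separated subset of $Z_h$. By greedy coloring, it suffices to bound the
number of centers within $5r$ of a given center $y_0$. For two centers $y\ne y'$, the formula for
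$\nabla\Phi$ gives $\|\hat y-\hat y'\|\ge r-\tau/\Lambda\ge0.9r$. Adding the optimality conditions of
$\hat y$ and $\hat y'$ gives
\begin{equation}
\label{eq:mono}
\langle\nabla\Psi(\hat y)-\nabla\Psi(\hat y'),\hat y-\hat y'\rangle
\ge\langle\nabla\Phi(y)-\nabla\Phi(y'),\hat y-\hat y'\rangle\ge-2\tau\|\hat y-\hat y'\| .
\end{equation}
The points $\hat y$ in question lie within $10r\le\rho$ of $\hat y_0$. Let $\Pi$ be the projection
attached to $\hat y_0$. If there were more than $(1+40/\gamma)^d$ of them, a volume argument would give
two with $\|\Pi(\hat y-\hat y')\|\le\gamma r/2$. By Proposition~\ref{prop:potential}(ii), the left side
of \eqref{eq:mono} would be at most $-\frac12\|\hat y-\hat y'\|^2$. This gives
$\|\hat y-\hat y'\|\le4\tau=0.4r$, a contradiction.
\end{proof}

\subsection{A speed limit}

Say that a block of the path \emph{$\epsilon$-crosses} a set $\mathcal C\subset\Sigma^N$ if it contains
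both a configuration of $\mathcal C$ and a configuration at Hamming distance at least $\epsilon N$ from
$\mathcal C$. The next lemma is a multi-block form of the Carne--Varopoulos bound \cite{Carne}. It is
where the symmetry of $A$ enters.

\begin{lemma}
\label{lem:speed}
In any connected ensemble, the probability that $n$ given disjoint blocks of length $l$ all
$\epsilon$-cross a given set is at most $2^N\big(2l^2e^{-\epsilon^2N^2/(2l)}\big)^n$.
\end{lemma}

\begin{proof}
Let $\mathcal C'$ be the set of configurations at distance at least $\epsilon N$ from $\mathcal C$. Let
$T_i$ be the Chebyshev polynomials and $R_j$ a simple random walk on $\mathbb Z$. Then
$(A/\lambda)^j=\E\,T_{|R_j|}(A/\lambda)$. The matrix $T_i(A/\lambda)$ has norm at most one and only
links configurations at distance at most $i$. Hence, for $j\le l$,
\[
\|\mathbf 1_{\mathcal C}A^j\mathbf 1_{\mathcal C'}\|_{\rm op}
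\le\lambda^j\,\Prob(|R_j|\ge\epsilon N)\le2\lambda^je^{-\epsilon^2N^2/(2l)} .
\]
Fix in each block the times of the two visits, in at most $l^{2n}$ ways, and insert the corresponding
projections in $b^{\sf T}A^{k_f}b$. The weight of these paths is at most
$b^{\sf T}b\,\lambda^{k_f}(2e^{-\epsilon^2N^2/(2l)})^n$. In the stationary case
$\mathcal Z=b^{\sf T}b\,\lambda^{k_f}$. With free ends, $b^{\sf T}b=2^N$ and
$\mathcal Z\ge\lambda^{k_f}$, because $b$ dominates a nonnegative top eigenvector whose squared entries
sum to one.
\end{proof}

\subsection{Ascent at fixed block averages}

We fix the remaining constants:
\[
J=\lceil128\Lambda'/\tau^2\rceil,\qquad\beta=\frac1{16K},\qquad\epsilon=4^{-J-1}r^2,\qquad
R=\lceil4^J/r^2\rceil,\qquad S=R^J .
\]

\emph{A family of test sets.} Take a net of mesh $2^{-J-2}\tau$ and of size $e^{O(N)}$ in the ball of
radius $3^J\Lambda'$ of $\R^N$. For $j<J$ and net points ${\bf h}=(h'_0,\dots,h'_j)$, define
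$y_{\bf h}(x)=y_j$ by
\[
y_0=x,\qquad y_{i+1}=y_i+\big(\nabla\Phi(y_i)-h'_i\big)/\Lambda' .
\]
The map $y_{\bf h}$ is $2^J$-Lipschitz. Apply Lemma~\ref{lem:cells} to $Z_{h'_j}$. For each color $a$,
let $\mathcal C_{{\bf h},a}$ be the set of $x\in\Sigma^N$ such that $y_{\bf h}(x)$ is within $r$ of a
center of color $a$. This gives at most $e^{C_1N}$ test sets, which depend only on the patterns. They
have the following property.
\begin{quote}
$(*)$ If a block contains a time with $y_{\bf h}(x^k)\in Z_{h'_j}$ and $\epsilon$-crosses none of the
$K$ sets $\mathcal C_{{\bf h},a}$, then $y_{\bf h}(x^k)$ stays within $2r$ of a single point throughout
the block.
\end{quote}
Indeed, at the given time $y_{\bf h}$ is within $r$ of a center, say of color $a$. It moves by at most
$2^{J+1}/\sqrt N\le r$ per step. If it left the ball of radius $2r$ around this center, it would at some
time be at a distance between $2r$ and $3r$ from it, and so at least $2r$ from every center of color
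$a$. The configuration would then be at distance at least $2^{-J}r$ from $\mathcal C_{{\bf h},a}$,
which is a Hamming distance of at least $\epsilon N$.

\emph{Time scales.} For $0\le s\le S$, put $u_s=(\ell_0/N)^{3^{-s}}$ and let $\ell_s$ be the smallest
power of two with $\ell_s\ge Nu_s$. If $D\ge3^S$, then \eqref{eq:scales} gives $\ell_S\ge\ell$ and
$u_S\ge2^{D/3^S}$. Cut the window into \emph{$s$-blocks} of length $\ell_s$. With
$u=u_{s+1}\le N^{1/3}$, an $s$-block consists of between $u^2/2$ and $2u^2$ blocks of level $s+1$, each
of length at most $2Nu$. By Lemma~\ref{lem:speed}, for large $N$ the probability that a fraction at
least $\beta$ of them $\epsilon$-cross a given set is at most
\[
2^{N+2u^2}\exp(-\beta\epsilon^2uN/10).
\]
There are at most $SN$ blocks to consider and $e^{C_1N}$ test sets. We choose $D$, and hence $u_S$, so
large that the following holds with probability at least $1-e^{-N}$.
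\begin{quote}
$(**)$ For every $s<S$, every $s$-block and every test set, less than a fraction $\beta$ of the
$(s+1)$-blocks inside that $s$-block $\epsilon$-cross the set.
\end{quote}
The rest of the proof is deterministic. We take a path that satisfies $(**)$, has $\bar Q_\ell<q_0$,
and has $p_{x^k}\in\mathcal T$ on three quarters of the window. We derive a contradiction.

\emph{The ascent.} For a function $f$ from the times of the window to $\R^N$, let $\|f\|_*^2$ and
$\bar\Phi(f)$ be the time averages of $\|f(k)\|^2$ and $\Phi(f(k))$. Let $\mathsf E_sf$ be the average
of $f$ over $s$-blocks. The $\mathsf E_s$ form an increasing family of orthogonal projections for
$\|\cdot\|_*$.

We select the scales by an energy pigeonhole of the kind used for regularity lemmas \cite{Tao}. Start
with $f_0(k)=x^k$ and with the interval of scales $[0,S]$. At stage $j=0,\dots,J-1$, put
$g_j=\nabla\Phi(f_j)$ and cut the current interval into $R$ equal parts. By orthogonality, one part
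$[s',s'']$ satisfies $\|(\mathsf E_{s''}-\mathsf E_{s'})g_j\|_*\le\|g_j\|_*/\sqrt R$. It becomes the
current interval, and we set
\begin{equation}
h_j=\mathsf E_{s'}g_j,\qquad f_{j+1}=f_j+(g_j-h_j)/\Lambda' .
\end{equation}
By \eqref{eq:Phi} we have $\|f_j\|_*\le2^j$, and at every time $\|f_j(k)\|\le3^j$ and
$\|h_j(k)\|\le3^j\Lambda'$.

The last interval has the form $[s,s+1]$ and lies inside all the earlier ones. Hence every $h_j$ is
constant on $s$-blocks, and $\|\mathsf E_{s+1}(g_j-h_j)\|_*\le2^j\Lambda'/\sqrt R$. Since
$\|\mathsf E_{s+1}f_0\|_*^2\le\bar Q_\ell<r^2$, it follows that
\begin{equation}
\label{eq:smallavg}
\|\mathsf E_{s+1}f_j\|_*\le r+2^J/\sqrt R\le2r\qquad\text{for all }j\le J .
\end{equation}
Since $h_j$ is an orthogonal projection of $g_j$, and $\nabla\Phi$ is $\Lambda'$-Lipschitz,
\[
\bar\Phi(f_{j+1})\ge\bar\Phi(f_j)+\|g_j-h_j\|_*^2/(2\Lambda').
\]
Moreover $\bar\Phi(f_0)\ge\frac34\cdot\frac12-\frac14\cdot\frac12=\frac14$ and $\bar\Phi\le1$. So there
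is $j<J$ with
\begin{equation}
\label{eq:stop}
\bar\Phi(f_j)\ge\tfrac14,\qquad\|g_j-h_j\|_*^2\le2\Lambda'/J\le\tau^2/64 .
\end{equation}

\emph{The contradiction.} On each $s$-block, round $(h_0,\dots,h_j)$ to net points ${\bf h}$. On this
block $\|y_{\bf h}(x^k)-f_j(k)\|\le\tau/(4\Lambda')$. Consequently
$y_{\bf h}(x^k)\in Z_{h'_j}$ at every time with $\|g_j(k)-h_j(k)\|\le\tau/2$.

Call an $(s+1)$-block good if it contains such a time and $\epsilon$-crosses none of the $K$ sets
$\mathcal C_{{\bf h},a}$ of its $s$-block. By \eqref{eq:stop}, Markov's inequality and $(**)$, the
fraction of blocks that are not good is at most $\frac1{16}+K\beta=\frac18$. By $(*)$, on a good block
$f_j$ stays within $3r$ of a point, and so within $6r$ of $\mathsf E_{s+1}f_j$. We use the quadratic
bound of \eqref{eq:Phi} on good blocks and $\Phi\le1$ on the others. With \eqref{eq:smallavg} this gives
\[
\bar\Phi(f_j)\le\tfrac18+\tfrac12\Lambda'(8r)^2=\tfrac18+192\Lambda r^2<\tfrac14 ,
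\]
which contradicts \eqref{eq:stop}. This proves Theorem~\ref{thm:margins}(a). \qed

\subsection{Steps of extensive size}

We prove Proposition~\ref{prop:macro} with $2(1-m_0)<\rho^2$ and $q_2=1/\Lambda$. Extend the chain to
negative times and fix $k$. The vectors $z_j=\E[x^k\mid x^j]$, for $0\le j\le k$, form a martingale in
$\mathcal P_\kappa$. By reversibility, $x^k$ and $x^{2j-k}$ are independent and identically distributed
given $x^j$. Let $\Gamma_j$ be their conditional covariance operator. Then
\[
\E\|z_j\|^2=Q(2k-2j),\qquad
\Var\|z_j\|^2+\E\operatorname{tr}\Gamma_j^2\le\Var\langle x^{2j-k},x^k\rangle\to0 .
\]
The increment $\Delta=z_{j+1}-z_j$ has conditional covariance at most $\Gamma_j$. So its projection on
any subspace of bounded dimension determined by $x^j$ tends to zero in probability. We apply this to
$z_j$, to $\nabla\Psi(z_j)$ and to the projection $\Pi$ attached to $z_j$. First,
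\[
\|\Delta\|^2=Q(2k-2j-2)-Q(2k-2j)+o_\Prob(1)\le2(1-m_0)+o_\Prob(1),
\]
so $\|\Delta\|\le\rho$ with probability tending to one. Next, either $\|\Pi\Delta\|\le\gamma\|\Delta\|$
and the Hessian of $\Psi$ is nonpositive along $\Delta$, or $\|\Delta\|\le\|\Pi\Delta\|/\gamma$. In both
cases Taylor's formula gives $\Psi(z_{j+1})\le\Psi(z_j)+o_\Prob(1)$. Summing over $j$,
\[
\tfrac12=\Psi(x^k)\le\Psi(z_0)+o_\Prob(1)\le\tfrac12\Lambda\|z_0\|^2+o_\Prob(1).
\]
Since $\E\|z_0\|^2=Q(2k)$, the claim follows. \qed

\section{A decorrelating ensemble}
\label{app:fast}

We prove Theorem~\ref{thm:margins}(b), and we may assume $\kappa_0>0$. The measure $\pi$ will be a
mixture of product measures whose magnetization is an odd Lipschitz function of a standard Gaussian
vector, the \emph{seed}. Expectations of vectors in $\R^N$ are taken at fixed patterns.

\subsection{From a control to approximate solutions}

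The next lemma is an incremental message passing construction in the manner of
\cite{Montanari,ES,MZ,HSS}. We give it because we need the dependence on the seed.

\begin{lemma}
\label{lem:amp}
Let $p\in\mathcal M_\alpha$ and $\eta>0$. There is $L_0$ such that w.h.p.\ there is an odd
$L_0$-Lipschitz function $y\in\R^N$ of a seed with
$\E[\dist(y,\Sigma^N)+\mathbb W_2(p_y,p)]\le\eta$.
\end{lemma}

\begin{proof}
Take a control whose terminal law is close to $p$. Write $\sigma_t=1+(\E v_t)\phi_t$, with
$\alpha\E\phi_t^2\le1$. Generate each initial uniform variable from the modulus of an initial Gaussian
variable, and evaluate the control on the Brownian path multiplied by the sign of that Gaussian. This
preserves \eqref{eq:control} and the terminal law, and it makes $v$ and $\phi$ even functions of their
Gaussian inputs.

Cut $[0,1]$ into $n$ equal intervals, with $n$ a large power of two. Approximate $v$ and $\phi$ in
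$L^2(dt\,d\Prob)$ by step processes $v_k$ and $\phi_k$, $1\le k\le n$. We take these to be even, bounded
and Lipschitz functions of the initial Gaussian and the first $k-1$ normalized Brownian increments. By
Jensen's inequality and a small perturbation, we can ensure $0<\alpha\E\phi_k^2<1$ and
$a_k:=\|v_k\|_{L^2}>0$. Put $v_{n+1}=0$. By continuity of translations in $L^2(dt)$, the step process
$a_k+(\E v_{k+1})\phi_k$ approximates $\sigma$. Let $Z\sim\mathcal N(0,1)$, and let $\chi$ be an odd
bounded Lipschitz function with $\E\chi(Z)^2=1$ and $\E(\chi(Z)-Z)^2$ small. Then $\bar c=\E\chi'(Z)$
is close to $1$.

The seed consists of $g^0,\dots,g^{n+1}\in\R^N$ and $\zeta^0\in\R^M$. Starting from $z^0=g^0$,
$z^1=g^1$ and $e^0=0$, define coordinatewise, for $1\le k\le n$,
\begin{align*}
u^k&=v_k(z^0,\dots,z^{k-1})\,\chi(z^k), &
a_k\zeta^k&=Gu^k-\bar c\,(\E v_k)\,e^{k-1},\\
e^k&=\phi_k(\zeta^0,\dots,\zeta^{k-1})\,\chi(\zeta^k), &
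z^{k+1}&=G^{\sf T}e^k-\frac{\alpha\bar c\,\E\phi_k}{a_k}\,u^k+\sqrt{1-\alpha\E\phi_k^2}\;g^{k+1}.
\end{align*}
We use state evolution \cite{BM,JM} (see also \cite[Sec.~4.1]{MZ}) in the following form. Let $u^k$ and
$e^k$ be coordinatewise Lipschitz functions of earlier iterates and of independent Gaussian seeds.
Subtract from $Gu^k$ each $e^l$, multiplied by the expected derivative of $u^k$ in the iterate made from
$e^l$. Subtract from $G^{\sf T}e^k$ each $\alpha u^l$, multiplied by the expected derivative of $e^k$ in
the iterate made from $u^l$. Then the joint empirical laws of the corrected iterates converge in
$\mathbb W_2$, in probability, to centered Gaussian laws independent of the seeds, with covariances
$\E u^ku^l$ and $\alpha\E e^ke^l$.

Since $\E\chi(Z)=0$, an induction shows that these covariances are diagonal and that the only nonzero
corrections are the ones displayed. Thus $(z^k)$ and $(\zeta^k)$ both converge to sequences of
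independent standard Gaussians. Put $y=n^{-1/2}\sum_ku^k$. Then
\[
y=\frac1{\sqrt n}\sum_kv_k\,\chi(z^k),\qquad
Gy=\frac1{\sqrt n}\sum_k\big[a_k\zeta^k+\bar c\,(\E v_{k+1})\,\phi_k\,\chi(\zeta^k)\big].
\]
By It\^o's isometry, the limiting empirical laws of $y$ and $Gy$ are as close as we wish to the laws of
$\int v\,dB$ and $\int\sigma\,dB'$. The vector $y$ is odd in the seed, and it is Lipschitz with a
constant independent of $N$ when $\|G\|_{\rm op}\le C_0$. The error in the lemma is therefore a
Lipschitz function of the seed and concentrates around its mean. So the bound in probability gives the
bound in expectation.
\end{proof}

\subsection{From approximate to exact solutions}

The next lemma rests on an inequality of Kashin type \cite{Kashin}. A similar repair step appears in
\cite[Sec.~3.1]{ZS}.

\begin{lemma}
\label{lem:repair}
There is $C$ such that w.h.p., for all $\kappa'\ge\kappa_0$ and $y\in\R^N$,
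\[
\dist(y,\mathcal P_{\kappa'})\le C\big[\dist(y,[-1,1]^N)+\dist(Gy,[-\kappa',\kappa']^M)\big].
\]
\end{lemma}

\begin{proof}
Write $\|h\|_1=N^{-1}\sum_\mu|h_\mu|$, and likewise on $\R^N$. We claim that, for some $c>0$, w.h.p.
\[
\|h\|_1+\|G^{\sf T}h\|_1\ge c\|h\|\qquad\text{for all }h\in\R^M .
\]
For a fixed unit vector, $G^{\sf T}h$ is standard Gaussian, so $\|G^{\sf T}h\|_1\ge\frac12$ outside an
event of exponentially small probability. A unit vector with $\|h\|_1\le c$ is within $c^{1/4}$ of a
vector with at most $c^{3/2}N$ nonzero entries. For small $c$ these unit vectors thus have a net of mesh
$1/(4C_0)$ and size $e^{c'N}$, where $c'\to0$ with $c$. A union bound proves the claim.

By duality, every $e\in\R^M$ can be written as $e=Gu+e'$ with $\|u\|_\infty$ and $\|e'\|_\infty$ at most
$\eta:=\|e\|/c$. After clipping we may assume $y\in[-1,1]^N$. Let $e$ be the difference between $Gy$ and
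its projection on $[-\kappa',\kappa']^M$. Then $(y-u)/(1+\eta/\min(1,\kappa_0))$ lies in
$\mathcal P_{\kappa'}$ and is within $O(\eta)$ of $y$.
\end{proof}

W.h.p.\ all entries of $G$ are at most $N^{-1/3}$ in modulus, and $N\sum_iG_{\mu i}^4\le4$ for all
$\mu$. Let $N^{-1/2}\le\delta\le1$, let $z\in[-1,1]^N$ satisfy $1-\|z\|^2\le4\delta$, and let
$x\in\Sigma^N$ have independent entries with mean $z$. By the Cauchy--Schwarz inequality, each
$(Gx)_\mu$ has variance at most $4\sqrt\delta$. Bernstein's inequality then gives
\begin{equation}
\label{eq:bern}
\Prob\big(|(Gx-Gz)_\mu|>\delta^{1/8}\big)\le2\exp(-\delta^{-1/4}/10).
\end{equation}

Say that a function $z$ of a seed has \emph{type} $(\kappa',\delta,L)$, with $L\ge1$, if it is odd and
$L$-Lipschitz, takes values in $\mathcal P_{\kappa'}$, and satisfies $\E(1-\|z\|^2)\le\delta$. If
$L/\delta\le N^{1/5}$, Gaussian concentration gives
\begin{equation}
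\label{eq:conc}
\Prob(1-\|z\|^2>2\delta)\le e^{-N\delta^2/(8L^2)}\le e^{-\sqrt N}.
\end{equation}

\begin{lemma}
\label{lem:sharpen}
Let $z$ have type $(\kappa',\delta,L)$, where $\kappa'\ge\kappa_0$, $L/\delta\le N^{1/5}$, and $\delta$
is below a constant that depends only on $\alpha$ and $\kappa_0$. Then there is $z'$ of type
$(\kappa'+\delta^{1/8},\delta^2,L\delta^{-7})$, on an enlarged seed, with
$\E\|z'-z\|\le2\sqrt\delta$.
\end{lemma}

\begin{proof}
Add a vector $g\in\R^N$ to the seed. The variables $o_i=\operatorname{erf}(g_i/\sqrt2)$ are uniform on
$[-1,1]$. Let $x_i=\operatorname{sign}(z_i-o_i)$, which has conditional mean $z_i$. Let $\tilde x_i$ be
$\delta^{-6}(z_i-o_i)$ clipped to $[-1,1]$, so that $\E\|\tilde x-x\|^2\le\delta^6$. Put
$\kappa''=\kappa'+\delta^{1/8}$ and let $z'$ be the projection of $\tilde x$ on
$\mathcal P_{\kappa''}$. It is odd and $2L\delta^{-6}$-Lipschitz.

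Given $z$, the variables $(Gx-Gz)_\mu$ have bounded fourth moments. With \eqref{eq:bern} and
\eqref{eq:conc}, this gives
\[
\E\dist(Gx,[-\kappa'',\kappa'']^M)^2\le Ce^{-\delta^{-1/4}/20}+Ce^{-\sqrt N}\le\delta^6 .
\]
By Lemma~\ref{lem:repair}, $\E\|z'-x\|\le C\delta^3$. Hence
$\E(1-\|z'\|^2)\le2C\delta^3\le\delta^2$. Finally, $\E\|x-z\|^2=\E(1-\|z\|^2)\le\delta$.
\end{proof}

Fix a small constant $\delta_0$ with $3\delta_0^{1/8}<\kappa-\kappa_0$. Apply Lemma~\ref{lem:amp} with
$\eta$ much smaller than $\delta_0$, and project $y$ on $\mathcal P_{\kappa_0}$. By
Lemma~\ref{lem:repair}, the result has type $(\kappa_0,\delta_0,L_0)$. Now iterate
Lemma~\ref{lem:sharpen} until $\delta\le(\log N)^{-12}$ for the first time. The final function $z$ has a
type $(\kappa',\delta,L)$ with
\[
\delta\ge(\log N)^{-24},\qquad L\le L_0\,\delta^{-7},\qquad\kappa'+\delta^{1/8}<\kappa .
\]
Given the seed $g$, let $\pi_g$ be the product measure on $\Sigma^N$ with mean $(1-\delta)z(g)$. We
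define
\begin{equation}
\pi=\E\,\pi_g .
\end{equation}
This measure is symmetric because $z$ is odd, and $\pi(x)\ge(\delta/2)^N$ for every $x$. By
\eqref{eq:bern} and \eqref{eq:conc}, the probability of violating some constraint is at most
$2Me^{-(\log N)^3/10}+e^{-\sqrt N}$. This proves Theorem~\ref{thm:fast}(i). The expected distance from
a sample $x$ to the initial vector $y$ is $O(\sqrt{\delta_0})$. So $\E_\pi\mathbb W_2(p_x,p)\le\epsilon$
if $\delta_0$ is small enough.

\subsection{The spectral gap}

We use a two-scale decomposition in the spirit of \cite{BB}. For $f:\Sigma^N\to\R$,
\[
\Var_\pi f=\E\Var_{\pi_g}f+\Var_g(\pi_gf).
\]
We have $\pi_gf=\tilde f(\bar z)$, where $\bar z=(1-\delta)z(g)$ and $\tilde f$ is the multilinear
extension of $f$. Bessel's inequality gives
$\sum_i(1-\bar z_i^2)(\partial_i\tilde f)^2\le\Var_{\pi_g}f$, and $1-\bar z_i^2\ge\delta$. By the
Gaussian Poincar\'e inequality, the second term above is at most $L^2/\delta$ times the first. We then
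apply the Efron--Stein inequality to $\pi_g$, and use that conditioning on $g$ can only lower an
expected conditional variance:
\[
\Var_\pi f\le\Big(1+\frac{L^2}\delta\Big)\sum_i\E\Var(f\mid x_{-i},g)
\le\Big(1+\frac{L^2}\delta\Big)\sum_i\E\Var(f\mid x_{-i}).
\]
The last sum is $N$ times the Dirichlet form of Glauber dynamics, and $L^2/\delta$ is polylogarithmic in
$N$. This is the gap in Theorem~\ref{thm:fast}(ii). The mixing bound follows from
$\pi(x)\ge(\delta/2)^N$, after increasing $C$.

Since $\pi$ has mean zero, the stationary Glauber chain satisfies
$\E\langle x^0,x^k\rangle\le e^{-k/(N\log^CN)}$. The chain that rejects the moves leaving
$\mathcal S_\kappa$ is reversible for $\pi(\cdot\mid\mathcal S_\kappa)$. The two stationary chains can be
coupled so that they agree for $k$ steps, except with probability $(k+1)e^{-\log^2N}$. For $k\le N^2$
this gives the upper bound in (iii), with $1/(2N)$ in place of $1/N$. The restricted kernel is a
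principal submatrix of a positive semidefinite kernel plus a nonnegative diagonal, so it is positive
semidefinite. Hence $Q(k)$ is nonnegative and nonincreasing, and $Q(k)\le Q(N^2)\le1/N$ for $k\ge N^2$.
This completes the proof. \qed

\end{document}
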